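\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\mc}{\mathsf{MC}}
\newcommand{\mcb}{\mathsf{MC}_{\Box}}
\newcommand{\free}{\mathsf{free}}
\newcommand{\lev}{\mathsf{lev}}
\newcommand{\hd}{\mathsf{hd}}
\newcommand{\subw}{\mathsf{subw}}
\newcommand{\st}{\mathsf{st}}
\newcommand{\val}{\mathsf{Val}}
\newcommand{\fpt}{\mathsf{FPT}}
\newcommand{\nufpt}{\mathsf{nu}\textup{-}\mathsf{FPT}}
\newcommand{\wone}{\mathsf{W[1]}}
\newcommand{\cowone}{\mathsf{co}\textup{-}\mathsf{W[1]}}
\newcommand{\clique}{\mathsf{CLIQUE}}
\newcommand{\coclique}{\mathsf{co}\textup{-}\mathsf{CLIQUE}}
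\newcommand{\case}[1]{\mathsf{case}\textup{-}#1}
\newcommand{\param}[1]{\mathsf{param}\textup{-}#1}
\newcommand{\M}{\mathcal{M}}
\newcommand{\res}{\mathord{\upharpoonright}}

\title{The Tractability Frontier of Replacement-Closed First-Order\\ Query Sets with Boundedly Guarded Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the parameterized complexity of model checking on sets of relational, equality-free first-order sentences. Chen classified the sets that have bounded arity and are closed both under replacing relation symbols and under a list of syntactic transformations. We extend his dichotomy to sets of unbounded arity that are closed only under replacement. In place of the arity bound we assume bounded \emph{guard number}. This holds, for example, when positive atoms have boundedly many universal variables and negated atoms have boundedly many existential variables. We define a measure called \emph{submodular thickness}, and prove that such a set is tractable when the measure is bounded, and is $\wone$-hard or $\cowone$-hard otherwise (non-uniformly, if the set is not computable). The algorithm needs no guards. If relations may list sets of values in the positions that would need guarding, the dichotomy holds for all sets of self-join-free sentences.
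\end{abstract}

\section{Introduction}

First-order model checking is the problem of deciding whether a first-order sentence is true on a finite structure. In database applications the sentence is usually much smaller than the structure. One therefore takes the sentence as the parameter, and asks for which sets of sentences the problem is fixed-parameter tractable.

Chen~\cite{Chen17} gave an answer that permits all connectives and quantifiers. A set is \emph{graph-like} if it is closed under replacing occurrences of relation symbols, and under associativity, commutativity, distributivity, De Morgan's laws and rules for moving quantifiers. He proved that a graph-like set of bounded arity is tractable if it has bounded \emph{thickness}, and is $\wone$-hard or $\cowone$-hard otherwise. Other work on alternating quantifiers classifies sets of quantified conjunctive queries~\cite{CD16,CM13}, or reduces the number of variables in a sentence~\cite{AW12,CM24,CMT26}.

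When arity is unbounded, counting variables no longer explains tractability, because one wide atom can confine many variables to a short list of tuples. For conjunctive queries, Marx~\cite{Marx13} showed under the Exponential Time Hypothesis that the correct hypergraph measure is \emph{submodular width}. Chen, Gottlob, Lanzinger and Pichler~\cite{CGLP20} extended this to queries with repeated symbols and to their unions. Lanzinger~\cite{Lanzinger26} recently proved Marx's lower bound in the form of $\wone$-hardness. These three results concern sentences without negation or universal quantification. This article gives a classification that contains both Chen's dichotomy and that of Marx and Lanzinger.

\medskip
{\bf Our approach.}
Put a sentence in negation normal form. Call a variable \emph{adverse} for a literal if it is universal and the literal is positive, or if it is existential and the literal is negative. The \emph{guard number} measures how many single variables and guarding atoms are needed to cover the adverse variables of a literal. It is at most the arity. It is $0$ for existential positive sentences and at most $1$ for the guarded fragment, whatever their arity. It constrains only the atoms, so subformulas may have any number of unguarded free variables.

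Our main result (Theorem~\ref{thm:main}) classifies the replacement closed sets of bounded guard number. The dividing line is a computable measure that we call \emph{submodular thickness}. The problem, the representation of structures and the two complexity outcomes are those of~\cite{Chen17}. The hypotheses are weaker in two ways: bounded arity is relaxed to bounded guard number, and syntactic closure is dropped. Appendix~\ref{sect:discussion} gives examples for both.

We do not classify sets of unbounded guard number when relations are lists of tuples. Doing so would determine, up to a constant factor, the best possible exponent for detecting $k$-cliques (Proposition~\ref{prop:barrier}). This obstacle comes from the representation. If an entry of a list may hold a set of values at each adverse variable, the dichotomy holds for \emph{every} set of sentences in which no relation symbol is repeated (Theorem~\ref{thm:boxed}).

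\medskip
{\bf Techniques.}
As in~\cite{Chen17}, we eliminate quantifiers from the inside out, using disjunctive and conjunctive normal forms. Three further ideas are needed. First, normal forms duplicate atoms, and without syntactic closure the copies cannot be given separate symbols. We arrange the elimination so that each step produces a Boolean function of formally independent relations. Second, we replace each atom by the conjunction of its prefixes. The elimination then reveals which atoms restrict which subformulas. Third, our reduction uses only polylogarithmically many auxiliary elements, so an atom can contain any number of auxiliary variables and still have a short list.

We use the algorithm of Marx~\cite{Marx13}, the bound of Grohe and Marx~\cite{GM14} and the embedding theorem of Lanzinger~\cite{Lanzinger26} as black boxes.

\section{Preliminaries}

\subsection{First-order logic}

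Sentences are relational and do not use equality. Structures are finite and non-empty. Unless we say otherwise, the universe and the relations are given as lists. We identify the interpretation of an atom with the set of assignments to its variables that satisfy it. An assignment is tacitly restricted when it is applied to an object with fewer variables.

We take two terms from~\cite{Chen17}. A sentence is \emph{symbol-loose} (or self-join-free) if no relation symbol occurs twice in it. A set is \emph{replacement closed} if changing individual occurrences of relation symbols to symbols of the same arity never leads out of the set.

To \emph{prepare} a sentence, give each atom occurrence its own symbol, rename the bound variables apart, push negations to the atoms, and move the quantifiers to the front in their order of occurrence. The result is
\[ Q_1x_1\cdots Q_nx_n\,\mu, \]
where $\mu$ is built from literals with $\wedge$ and $\vee$. Preparation preserves the meaning of a symbol-loose sentence. Any other sentence can be evaluated through its prepared form by copying relations. All of our measures refer to the prepared form.

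The \emph{own} variables of a positive literal are its existential variables, and those of a negative literal are its universal variables. Its other variables are \emph{adverse}. A \emph{minterm} of a monotone Boolean function is a minimal set of arguments whose truth makes the function true. A \emph{maxterm} is a minimal set whose falsity makes it false. We regard $\mu$ as a monotone function of its literals.

The \emph{dual} of a prepared sentence is obtained by exchanging $\exists$ with $\forall$, $\wedge$ with $\vee$, and positive with negative literals. It is equivalent to the negation. Duality exchanges minterms with maxterms, and preserves own variables.

A \emph{cover} of a set $S$ by a family of sets is a non-negative weighting of the family in which the sets containing each element of $S$ have total weight at least $1$. The \emph{weight} of the cover is the sum of all weights.

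\begin{definition}
The \emph{guard number} of a sentence is the least $\gamma\ge0$ for which the following hold.
\begin{itemize}
\item For each negative literal $\ell$ and minterm $M\ni\ell$ of $\mu$, the adverse variables of $\ell$ have a cover of weight at most $\gamma$ by singletons and by the variable sets of the positive literals in $M$.
\item For each positive literal $\ell$ and maxterm $K\ni\ell$ of $\mu$, the adverse variables of $\ell$ have such a cover by singletons and by the variable sets of the negative literals in $K$.
\end{itemize}
\end{definition}

\begin{example}
Using singletons, the guard number is at most the largest number of adverse variables in a literal, and hence at most the arity. In the guarded fragment~\cite{ANB98}, let $\exists\bar y(\alpha\wedge\psi)$ be the innermost existential quantification around a negative literal $\ell$. The guard $\alpha$ contains the existential variables of $\ell$, and lies in every minterm that contains $\ell$. With the dual observation, this shows that the guard number is at most $1$.
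\end{example}

A \emph{box} is a non-empty set of assignments that is a product of sets, one for each variable. A \emph{boxed structure} for a symbol-loose sentence gives the interpretation of each atom as a union of explicitly listed boxes, in each of which every own variable has a single value. Lists of tuples are a special case. We write $\mc$ for the language of pairs $(\phi,\mathbf B)$ with $\mathbf B\models\phi$, and $\mcb$ for the version with boxed structures.

Given a boxed structure of size $N$ and a literal $\ell$, let $O(\ell)$ be the projection of the interpretation of the \emph{atom} of $\ell$ to the own variables of $\ell$. This is a list of at most $N$ assignments. A partial assignment $s$ \emph{agrees with} $\ell$ if it coincides with some member of $O(\ell)$ wherever both are defined. We will often use the following observation.
\begin{quote}
If a positive literal is true, or a negative literal is false, under an extension of $s$, then $s$ agrees with that literal.
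\end{quote}

\subsection{Hypergraphs}

In our hypergraphs every vertex lies in an edge. Two vertices are adjacent if they share an edge; cliques and connected sets refer to this adjacency. The \emph{submodular width} $\subw(H)$ is the least $w\ge0$ with the following property~\cite{Marx13}. For every monotone submodular function $b$ on sets of vertices with $b(\emptyset)=0$ and $b(e)\le1$ for all edges $e$, some tree decomposition of $H$ has $b(X)\le w$ for all bags $X$. There are finitely many families of bags, so $\subw(H)$ is the largest value of finitely many linear programs, and is computable.

\begin{prop}\label{prop:subw}
Submodular width does not increase on passing to an induced subhypergraph, or on adding a clique as an edge. Each clique of $H$ has a cover by edges of weight at most $\subw(H)$.
\end{prop}

\begin{proof}
A function $b$ on the subsets of $T$ extends by $X\mapsto b(X\cap T)$, and tree decompositions restrict to $T$. Every tree decomposition has a bag containing a given clique $S$, so adding $S$ as an edge only restricts $b$. Finally, by linear programming duality, the least weight of a cover of $S$ equals $b(S)$ for some admissible modular function $b$.
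\end{proof}

A \emph{table} on a set is a list of assignments to that set.

\begin{theorem}[Grohe and Marx~\cite{GM14}]\label{thm:gm}
Suppose that each set of a family carries a table with at most $N$ entries, and that $S$ has a cover of weight $w$ by the family. Then at most $N^w$ assignments to $S$ are compatible with some entry of every table. They can be listed in time $N^{w}$ times a polynomial in the input size.
\end{theorem}

\begin{theorem}[Marx~\cite{Marx13}]\label{thm:marx}
Fix $w$. Given a hypergraph $H$ with $\subw(H)\le w$ and a table on each edge, deciding whether some assignment restricts to an entry of every table is fixed-parameter tractable with parameter $H$.
\end{theorem}

A \emph{clique embedding}~\cite{FKZ23} of \emph{size} $m$ in $H$ is a sequence of $m$ non-empty connected sets of vertices, any two of which meet a common edge. Its \emph{depth} is the largest number of these sets that meet one edge.

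\begin{theorem}[{Lanzinger~\cite[Section 6.3]{Lanzinger26}}]\label{thm:embedding}
If a set of hypergraphs has unbounded submodular width, then the ratio of size to depth is unbounded over the clique embeddings in its members.
\end{theorem}

Lanzinger works with connected hypergraphs. This suffices, since submodular width is attained on a connected component.

\section{Case complexity}

We use the framework of~\cite{Chen17}. A \emph{case problem} $Q[S]$ consists of a language $Q$ of pairs and a set $S$ of permitted first components. The problem $\param{Q[S]}$ is the restriction of $Q$ to these components, with the first component as parameter.

A \emph{slice reduction} from $Q[S]$ to $Q'[S']$ consists of a computably enumerable set $U$ of pairs and a map $r$. Each $s\in S$ must have a partner $s'\in S'$ with $(s,s')\in U$. For all $(s,s')\in U$ and all $y$, we require that $(s,y)\in Q$ if and only if $(s',r(s,s',y))\in Q'$. On these inputs, $r$ must be computable in time $F(s,s')\cdot|y|^{O(1)}$ for a computable function $F$.

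A case problem is in $\case{\fpt}$ if it slice reduces to some $Q'[S']$ such that $S'$ is computable and $\param{Q'[S']}$ is in $\fpt$. Let $\case{\clique}$ be the case problem of pairs (number $k$, graph with a $k$-clique), with all $k$ permitted, and let $\case{\coclique}$ be its complement. A slice reduction from the first establishes \emph{$\case{\wone}$-hardness}, and one from the second establishes \emph{$\case{\cowone}$-hardness}.

By~\cite[Section 4]{Chen17}, these memberships and hardness properties pass to $\param{Q[S]}$. They do so in the ordinary sense when $S$ is computable, and in the non-uniform sense for arbitrary $S$. The non-uniform class $\nufpt$ allows a separate algorithm for each parameter value, with a common exponent.

\section{Submodular thickness}\label{sect:thickness}

In this section we define our measure and show that bounding it gives an algorithm. We first eliminate the quantifiers one at a time, which produces monotone Boolean functions $f_n,\dots,f_0$. We then unfold each minterm and maxterm of these functions into a hypergraph. Fix a prepared sentence $\phi=Q_1x_1\cdots Q_nx_n\,\mu$.

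\subsection{Eliminating quantifiers}

Let $\alpha$ be an atom whose distinct variables, in order of quantification, are $v_1,\dots,v_r$. For $0\le p\le r$, introduce a new atom $\alpha_p$ on $v_1,\dots,v_p$, called a \emph{prefix}. In $\mu$, replace each positive literal $\alpha$ by $\alpha_0\wedge\dots\wedge\alpha_r$, and each negative literal $\neg\alpha$ by $\neg\alpha_0\vee\dots\vee\neg\alpha_r$. Let $f_n$ be the resulting monotone function of the new literals.

The arguments of the functions $f_j$ are called \emph{items}. An item $g$ has a set $\free(g)$ of variables. Its \emph{level} $\lev(g)$ is the largest index of a variable in $\free(g)$, or $0$ if there is none. It also has a \emph{head} $\hd(g)>\lev(g)$. It is \emph{active at $j$} if $\lev(g)\le j<\hd(g)$, and the arguments of $f_j$ are the items active at $j$. The new literals are the items of head $n+1$.

Suppose that $f_j$ has been defined and $j\ge1$. Let $L_j$ be the set of items of level $j$. If $Q_j=\exists$, put
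\[ \M_j=\{M\cap L_j : M\text{ is a minterm of }f_j\}\setminus\{\emptyset\}. \]
For each $\Gamma\in\M_j$, create an \emph{existential item} $[j,\Gamma]$ with head $j$ and variables $\bigcup_{h\in\Gamma}\free(h)\setminus\{x_j\}$. In an expression $[j,\Delta]$, the set $\Delta$ always ranges over $\M_j$. For each minterm $M$ of $f_j$ put
\[ M^\downarrow=(M\setminus L_j)\cup\{[j,\Delta]:\Delta\subseteq M\},
\qquad\text{and define}\qquad f_{j-1}=\bigvee_M\bigwedge M^\downarrow. \]
Since $M_1^\downarrow\subseteq M_2^\downarrow$ implies $M_1\subseteq M_2$, the sets $M^\downarrow$ are exactly the minterms of $f_{j-1}$.

If $Q_j=\forall$, proceed dually. The family $\M_j$ is formed from the maxterms $K$, the items $[j,\Gamma]$ are called \emph{universal}, and $f_{j-1}=\bigwedge_K\bigvee K^\downarrow$.

An \emph{interpretation} $I$ gives each $x_j$ a non-empty finite domain $D_j$. It gives each item $g$ a truth value $I(g)(s)\in\{0,1\}$ for every assignment $s$ to $\free(g)$. The \emph{one-step value} of an existential item is
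\[ I^\circ[j,\Gamma](s)=\bigvee_{e\in D_j}\ \bigwedge_{h\in\Gamma}I(h)(s,e), \]
where $e$ is the value of $x_j$. For universal items, exchange $\bigvee$ and $\bigwedge$. Write $f_j[I]$ for $f_j$ applied to the interpreted items. Step $j$ is \emph{valid} for $I$ if $f_{j-1}[I]$ is equivalent to $Q_jx_j\,f_j[I]$.

If $Q_j=\exists$, then
\begin{equation}\label{eq:step}
\exists x_j\,f_j[I]\ \equiv\ \bigvee_M\Bigl(\bigwedge_{g\in M\setminus L_j}I(g)\ \wedge\ I^\circ[j,M\cap L_j]\Bigr),
\end{equation}
where the last conjunct is omitted if $M\cap L_j=\emptyset$. Hence step $j$ is valid if, for all $\Gamma\in\M_j$,
\begin{equation}\label{eq:coherent}
\bigwedge_{\Delta\subseteq\Gamma}I[j,\Delta]\equiv I^\circ[j,\Gamma]\quad(Q_j=\exists),
\qquad
\bigvee_{\Delta\subseteq\Gamma}I[j,\Delta]\equiv I^\circ[j,\Gamma]\quad(Q_j=\forall).
\end{equation}
This holds in particular if all items of head $j$ have their one-step values.

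Say that $g$ \emph{needs} another item $g'$ if $\free(g')\subseteq\free(g)$, the item $g'$ is active at $\hd(g)-1$, and every minterm of $f_{\hd(g)-1}$ that contains $g$ contains $g'$. A positive literal $\alpha_p$ needs each of its shorter prefixes. An existential item $[j,\Gamma]$ needs $[j,\Delta]$ whenever $\Delta\subsetneq\Gamma$.

\begin{lemma}\label{lemma:persist}
If $g$ needs $g'$ and $g$ is active at $j$, then $g'$ is active at $j$, and every minterm of $f_j$ that contains $g$ contains $g'$.
\end{lemma}

\begin{proof}
We have $\lev(g')\le\lev(g)\le j<\hd(g)\le\hd(g')$, which gives the first claim. The second says that $f_j$ does not depend on $g$ once $g'$ is set to false. It holds for $j=\hd(g)-1$. We show that it passes from $j$ to $j-1$ when $g,g'\notin L_j$.

Fix truth values $u$ for the arguments of $f_j$ outside $L_j$. It suffices to show that the function $f_j(u,\cdot)$ determines the function $f_{j-1}(u,\cdot)$. Let $Q_j=\exists$. Then $f_{j-1}(u,d)$ is true exactly when some $\Gamma\in\M_j\cup\{\emptyset\}$ has two properties: $d$ makes $[j,\Delta]$ true for all $\Delta\subseteq\Gamma$, and $f_j(u,\cdot)$ is true on the indicator of $\Gamma$. The case $Q_j=\forall$ is dual.
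\end{proof}

\subsection{Frames}

Let $0\le i\le n$ and let $M$ be a minterm of $f_i$. The \emph{unfolding} of $(i,M)$ is a variant of the chase from database theory. It consists of nodes and facts. Each \emph{node} has a variable as its \emph{sort}. A \emph{fact} is a pair $(g,t)$, where $g$ is an item and $t$ maps each variable of $g$ to a node of that sort. We apply the words head, existential and universal to a fact according to its item.

We begin with one node, a \emph{root}, for each of $x_1,\dots,x_i$. For each $g\in M$ there is an \emph{initial fact}, which maps the variables of $g$ to their roots.

A partial map from variables to nodes is \emph{$j$-shielded} if it is contained in the map of some universal fact of head less than $j$. This property survives restricting the map and increasing $j$. For $j=i+1,\dots,n$ in turn, if $Q_j=\exists$, do the following.
\begin{itemize}
\item Call a fact $([j,\Gamma],t)$ \emph{shielded} if $t$ is $j$-shielded, and \emph{open} otherwise.
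\item Order the open facts of head $j$ by setting $([j,\Gamma],t)\sqsubseteq([j,\Gamma'],t')$ if $\Gamma\subseteq\Gamma'$ and $t\subseteq t'$.
\item For each maximal open fact $o=([j,\Gamma],t)$, add a node of sort $x_j$, which we also call $o$. For each $h\in\Gamma$, this node \emph{creates} the fact $(h,(t\cup\{x_j\mapsto o\})\res\free(h))$.
\end{itemize}
Stage $j$ creates facts of level $j$ and of head greater than $j$. Thus every fact consulted at a stage already exists, and the facts of level at most $i$ are the initial ones.

A fact $(h,t)$ of level $j>i$ has the unique creator $t(x_j)$. The nodes that are not roots form a forest, in which the parent of $o$ is the creator of the fact $o$, if there is one. By induction, a fact uses only roots, its creator, and ancestors of its creator. The facts that are not open are called \emph{leaves}. They are the literal facts, the universal facts and the shielded facts.

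\begin{lemma}\label{lemma:closure}
If $(g,t)$ is a fact and $g$ needs $g'$, then $(g',t\res\free(g'))$ is a fact.
\end{lemma}

\begin{proof}
We use induction on the stage at which $(g,t)$ appears. For initial facts, apply Lemma~\ref{lemma:persist}. Otherwise $(g,t)$ is created by some $([j,\Gamma],t_0)$ with $g\in\Gamma$. By Lemma~\ref{lemma:persist}, every minterm of $f_j$ that includes $\Gamma$ contains $g'$. If $\lev(g')=j$, it follows that $g'\in\Gamma$, and the same node creates the required fact. If $\lev(g')<j$, it follows that $[j,\Gamma]$ needs $g'$, and we apply the induction hypothesis to $([j,\Gamma],t_0)$.
\end{proof}

Write $\langle t\rangle$ for the set of nodes of existential sort in the image of $t$.

\begin{definition}
The \emph{frame} $H(i,M)$ is the hypergraph on the nodes of existential sort with the following edges.
\begin{itemize}
\item The \emph{solid edges} are the singletons and the non-empty sets $\langle t\rangle$ for facts $(g,t)$ with $g$ a positive literal.
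\item The \emph{links} are the two-element subsets of $\langle t\rangle$ for facts $(g,t)$ with $g$ a negative literal or a universal item.
\end{itemize}
The \emph{submodular thickness} $\st(\phi)$ is the largest submodular width of a frame of $\phi$ or of its dual.
\end{definition}

The function $\st$ is computable. Note that $\langle t\rangle$ is a clique of the frame for every leaf $(g,t)$.

\begin{example}\label{ex:star}
Consider $\exists x_1\cdots\exists x_k\forall y\,\bigl(R(x_1,\dots,x_k)\wedge\bigvee_a E_a(x_a,y)\bigr)$, with $k\ge2$. One minterm of $f_k$ consists of all prefixes that do not contain $y$, together with the universal item formed from all the atoms $E_a(x_a,y)$. Its frame links every two of $x_1,\dots,x_k$. One solid edge contains all of these vertices, so the frame has submodular width $1$. Without the atom $R$, the width would be $k/2$.
\end{example}

\subsection{Evaluation}

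\begin{theorem}\label{thm:algorithm}
For each integer $w$, model checking on the sentences with $\st(\phi)\le w$ is fixed-parameter tractable. For symbol-loose sentences this also holds on boxed structures.
\end{theorem}

It suffices to treat a prepared sentence and a boxed structure, say of size $N$ and with universe $B$. Put $D_j=B$ for all $j$, and interpret each prefix $\alpha_p$ as the projection of $\alpha$. Then $f_n$ is equivalent to $\mu$. The projections are again boxed, so the notion of agreement applies to the new literals.

We will evaluate items only where they can matter. Let $c=[j,\Gamma]$ be existential. An assignment $s$ to $\free(c)$ is \emph{live} for $c$ if both of the following hold.
\begin{itemize}
\item[(L1)] Some minterm $M$ of $f_j$ has $M\cap L_j=\Gamma$, and $s$ agrees with all positive literals in $M\setminus L_j$.
\item[(L2)] Some maxterm $K$ of $f_{j-1}$ contains $c$, and $s$ agrees with all negative literals in $K$.
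\end{itemize}
For universal items the definition is dual.

Extend the interpretation of the literals in two ways, by recursion on decreasing head. In $I^+$, existential items are true on assignments that are not live, and all other values are one-step values. In $I^-$, universal items are false on assignments that are not live, and all other values are one-step values.

\begin{lemma}\label{lemma:sandwich}
Both $f_0[I^+]$ and $f_0[I^-]$ equal the truth value of $\phi$.
\end{lemma}

\begin{proof}
By duality it suffices to show that each step is valid for $I^+$. Universal steps satisfy~\eqref{eq:coherent}. Let $Q_j=\exists$, and fix an assignment $s$ to $x_1,\dots,x_{j-1}$.

First give each item of head $j$ the value $1$ if (L1) fails, and its one-step value otherwise. Let $M$ be a minterm of $f_j$ such that all of $M\setminus L_j$ is true and $\Gamma=M\cap L_j$ is non-empty. Then (L1) holds for $[j,\Gamma]$, so this item has its one-step value. Each $[j,\Delta]$ with $\Delta\subseteq\Gamma$ has at least that value. Hence $f_{j-1}$ equals the right side of~\eqref{eq:step}.

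To reach the values of $I^+$, raise to $1$ the items for which (L2) fails, one at a time. Suppose that raising $c$ changes $f_{j-1}$. Just before the change some maxterm is entirely false, and it must contain $c$. Its negative literals are false under $s$, so (L2) holds for $c$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
We define values $\val(g,s)$ by recursion on decreasing head. For a literal, this is its truth value. We describe the case of an existential item $c=[j,\Gamma]$; universal items are treated dually throughout.

If $s$ is not live, put $\val(c,s)=1$. Otherwise take the first $M$ as in (L1), and consider the unfolding of $(j-1,M^\downarrow)$. It has no fact of head less than $j$, so the initial fact of $c$ is open. This fact is also maximal. Let $T$ consist of its node and the descendants of that node. Say that a fact is \emph{below $c$} if its creator is in $T$. Such a fact uses only nodes of $T$ and roots of variables in $\free(c)$. Conversely, every fact that uses a node of $T$ is below $c$. Regarding $s$ as an assignment to roots, put $\val(c,s)=1$ if and only if some $\sigma:T\to B$ satisfies
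\begin{equation}\label{eq:csp}
\val\bigl(h,(s\cup\sigma)\circ t\bigr)=1\qquad\text{for all leaves $(h,t)$ below $c$.}
\end{equation}
The algorithm returns $f_0$ applied to the values $\val$ of its arguments.

\emph{Correctness.}
By Lemma~\ref{lemma:sandwich} and monotonicity, it suffices to prove $I^-\le\val\le I^+$. We use induction on decreasing head. For $c$ as above, the claim is immediate if $s$ is not live, so let $s$ be live.

Suppose that $I^-(c)(s)=1$. Existential items have their one-step values in $I^-$. Going down $T$, we can therefore choose witnesses $\sigma$ that make all facts below $c$ true in $I^-$. The induction hypothesis gives~\eqref{eq:csp}.

Now suppose that $\sigma$ satisfies~\eqref{eq:csp}. By the induction hypothesis, the leaves below $c$ are true in $I^+$. We show by decreasing head that the open facts below $c$ are true as well. Such a fact is $\sqsubseteq$ some maximal open fact $o$. Then $o$ uses a node of $T$, so it is below $c$. The facts that $o$ creates have larger heads and are true. Thus $\sigma(o)$ witnesses the one-step value of the given fact, which is therefore true in $I^+$. In the same way $I^+(c)(s)=1$.

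\emph{Running time.}
Let $s$ be live, and let $(h,t)$ be a leaf below $c$. Call a positive literal fact \emph{available} if it is initial or below $c$. Let $A$ be the set of assignments to $\langle t\rangle$ that agree with all available facts; here an assignment $a$ agrees with $(\ell,t')$ if $a\circ t'$ agrees with $\ell$. The set $A$ depends only on $c$, $M$ and the leaf. If $\sigma$ satisfies~\eqref{eq:csp}, then $s\cup\sigma$ restricts to a member of $A$. For the initial facts this is by (L1).

We claim that $|A|\le N^{2w}$. By Proposition~\ref{prop:subw}, the clique $\langle t\rangle$ has a cover of weight at most $w$ in the frame. Replace each link in the cover by two singletons. A solid edge coming from an unavailable fact meets $\langle t\rangle$ only in roots. The prefix of its literal on the variables among $x_1,\dots,x_{j-1}$ contains those roots, and is an initial fact by Lemma~\ref{lemma:closure}. We thus get a cover of weight at most $2w$ by singletons and available facts. Theorem~\ref{thm:gm} bounds and lists $A$.

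Next take $K$ as in (L2). The universal variables of $c$ form a clique in the frame of $(j-1,K)$ for the dual sentence. By the same argument, they have a cover of weight at most $2w$ by singletons and by the negative literals in $K$. So for each $K$ there are at most $N^{2w}$ possibilities for the universal part of $s$.

To compute $\val(c,s)$, we call $\val(h,\cdot)$ only on assignments whose existential part comes from $A$ and whose universal part comes from $s$. We store all answers. The number of distinct calls in the whole computation is then at most $N^{4w}$ times a computable function of $\phi$.

Given these answers, \eqref{eq:csp} is a system of tables on the sets $\langle t\rangle\cap T$, each with at most $N^{2w}$ entries. Add these cliques as edges to the subhypergraph of the frame induced by $T$. Its other edges have at most two elements, and we give them full tables. By Proposition~\ref{prop:subw} the submodular width is at most $w$, so Theorem~\ref{thm:marx} decides~\eqref{eq:csp}.
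\end{proof}

\section{Replacement-closed queries}\label{sect:main}

We now state the classification. Its proof refers forward to Theorem~\ref{thm:hardness}.

\begin{theorem}[Main theorem]\label{thm:main}
Let $\Phi$ be a set of sentences of bounded guard number that is replacement closed or consists of symbol-loose sentences. If $\Phi$ has bounded submodular thickness, then $\mc[\Phi]$ is in $\case{\fpt}$. If not, then $\mc[\Phi]$ is $\case{\wone}$-hard or $\case{\cowone}$-hard.
\end{theorem}

\begin{theorem}\label{thm:boxed}
Let $\Phi$ be any set of symbol-loose sentences. If $\Phi$ has bounded submodular thickness, then $\mcb[\Phi]$ is in $\case{\fpt}$. If not, then $\mcb[\Phi]$ is $\case{\wone}$-hard or $\case{\cowone}$-hard.
\end{theorem}

\begin{proof}[Proof of both theorems]
Suppose that an integer $w$ bounds $\st$ on $\Phi$. The sentences with $\st(\phi)\le w$ form a computable set, as do the symbol-loose ones among them. These sets are tractable by Theorem~\ref{thm:algorithm}, and the identity is a slice reduction to the appropriate one.

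Suppose that $\st$ is unbounded on $\Phi$. Replacement does not change $\st$, so it is unbounded on the symbol-loose members of $\Phi$. Apply Theorem~\ref{thm:hardness} to these.
\end{proof}

Since $\fpt$ and $\nufpt$ are closed under complement, we obtain the following.

\begin{corollary}
Let $\Phi$ be a computable set as in Theorem~\ref{thm:main}, and assume that $\wone\not\subseteq\fpt$. Then $\param{\mc[\Phi]}$ is in $\fpt$ if and only if $\Phi$ has bounded submodular thickness.
\end{corollary}

\begin{corollary}
Let $\Phi$ be any set as in Theorem~\ref{thm:main}, and assume that $\wone\not\subseteq\nufpt$. Then $\param{\mc[\Phi]}$ is in $\nufpt$ if and only if $\Phi$ has bounded submodular thickness.
\end{corollary}

\section{Hardness}\label{sect:hardness}

\begin{theorem}\label{thm:hardness}
Let $\Phi$ be a set of symbol-loose sentences of unbounded submodular thickness. Then $\case{\clique}$ or $\case{\coclique}$ slice reduces to $\mcb[\Phi]$. If $\Phi$ has bounded guard number, the same holds for $\mc[\Phi]$.
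\end{theorem}

The reduction has three parts. We encode the clique problem by constraints on a frame (Lemma~\ref{lemma:linked}). We realize these constraints in a structure that has a separate domain for each variable (Lemma~\ref{lemma:realize}). Finally, we pass to a single universe and to lists (Lemma~\ref{lemma:lists}). The parts are assembled at the end of the section.

Throughout, we seek a $k$-clique in a graph with $\nu$ vertices, where $k,\nu\ge2$. The letter $F$ denotes a computable function of $(k,\phi)$, which may differ between occurrences. A computation is \emph{efficient} if it takes time $F\nu^{O(1)}$. A quantity is \emph{tiny} if it is at most $(2+\log\nu)^F$. A product of $F$ tiny quantities is tiny, and every tiny quantity is at most $F\nu$.

A set of assignments is \emph{simple} if it is given as a union of a tiny number of boxes. The complement of one box is simple. So are the union of a tiny number of simple sets, and the intersection of $F$ simple sets. These operations are efficient over domains of size $F\nu^{O(1)}$.

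\subsection{Constraints on a frame}

A \emph{linked instance} on a frame has a domain $A_v$ for each vertex $v$, a table on each solid edge, and a simple set of forbidden assignments on each link. The domains and tables have size at most $F\nu^4$. A \emph{solution} is an assignment that satisfies all tables and avoids all forbidden sets.

The next lemma uses the encoding by digits of Lanzinger~\cite[Section 6.2]{Lanzinger26}. We prove it because we need the forbidden sets to be simple. This comes from the familiar fact that one bit position certifies that two strings differ.

\begin{lemma}\label{lemma:linked}
Let $q=\binom k2$. Suppose that a frame of $\phi$ has a clique embedding of depth $d$ and size $m\ge2qd$. From a graph, one can efficiently compute a linked instance on this frame that has a solution if and only if the graph has a $k$-clique.
\end{lemma}

\begin{proof}
Find such an embedding by exhaustive search. The \emph{load} of a subfamily of the embedding is the largest number of its members that meet one solid edge. A non-empty subfamily has positive load, because singletons are solid.

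Start with the whole embedding and proceed in rounds. In a round that starts with load $\lambda$, put $p=\lceil\lambda/2\rceil$. Repeatedly remove a \emph{group} of $p$ members that meet a common solid edge, called the \emph{hub} of the group. Stop as soon as one round produces $q$ groups. A round that fails to do so removes fewer than $q\lambda$ members, and leaves load less than $\lambda/2$. The failing rounds thus remove fewer than $2qd\le m$ members in total, so some round succeeds. Keep only the $q$ groups of that round. Every solid edge meets at most $2p$ of their members. Index the groups by the pairs $a<b$ from $\{1,\dots,k\}$.

Name the vertices of the graph by strings of $l=\lceil\log_2\nu\rceil$ bits. For each pair $a<b$, introduce $2l$ Boolean unknowns, which spell a name for $a$ and a name for $b$. Two unknowns are \emph{twins} if they occupy the same position in names for the same index. Distribute the unknowns of each pair evenly over the $p$ sets of its group. A vertex $v$ of the frame \emph{holds} the unknowns given to the sets that contain $v$. Let $A_v$ be the set of truth assignments to these unknowns.

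On every edge of the frame, require that all copies of an unknown held by its vertices are equal, and that twins held by its vertices are equal. The hub of the group $a<b$ holds all unknowns of that pair. On this solid edge, require in addition that they name two adjacent vertices of the graph.

The sets of the embedding are connected, so a solution gives each unknown a single value. Any two of the sets meet a common edge, so twins receive the same value. Hence a solution names $k$ pairwise adjacent vertices. Conversely, a $k$-clique gives a solution.

The vertices of a solid edge hold at most $2p\lceil2l/p\rceil\le4l+2p$ distinct unknowns. So all domains and tables have size at most $2^{4l+2p}\le F\nu^4$. A link carries at most $(4l+2p)^2$ equations between its two ends, and each is violated on a union of two boxes. Equations within one end can be left to the singleton tables.
\end{proof}

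Delete from each $A_v$ the values that violate the table on $\{v\}$, and restrict the other constraints accordingly. If a domain becomes empty, there is no $k$-clique. In the next lemma we assume that this does not happen.

\subsection{Realizing the constraints}

A \emph{sorted structure} gives each variable $x_j$ its own non-empty domain $D_j$. The idea of letting a quantified variable name the constraint to be checked comes from~\cite{Chen17}. Here its values name boxes.

\begin{lemma}\label{lemma:realize}
From a linked instance on a frame $H(i,M)$ of $\phi$, one can efficiently compute a sorted boxed structure that satisfies $\phi$ if and only if the instance has a solution.
\end{lemma}

\begin{proof}
We construct the domains, and an interpretation $I$ of the items of head greater than $i$.

\emph{Elements.}
Put $A_o=\{*\}$ for each root $o$ of universal sort. The domain $D_j$ contains a \emph{node element} $(o,a)$ for each node $o$ of sort $x_j$ and each $a\in A_o$. For $j>i$ it also contains \emph{auxiliary elements}: one dummy, and certain pairs $(\Gamma,\beta)$ specified below.

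The \emph{pattern} of an assignment $s$ is the partial map that sends $x$ to $o$ whenever $s(x)$ is a node element $(o,a)$. We call $s$ $j$-shielded if its pattern is. An assignment to $\free(g)$ \emph{matches} a fact $(g,t)$ if its pattern is $t$.

\emph{Rule A.}
Suppose that $\lev(g)=0$, or that $s$ gives $x_{\lev(g)}$ a node element. If $s$ matches no fact of $g$, put $I(g)(s)=0$. If $s$ matches $(g,t)$, it gives values to the nodes in $\langle t\rangle$, and there are four cases.
\begin{itemize}
\item If $g$ is a positive literal, it is true exactly when these values satisfy the table on $\langle t\rangle$. It is true if $\langle t\rangle=\emptyset$.
\item If $g$ is a negative literal or a universal item, it is true exactly when these values violate no link inside $\langle t\rangle$.
\item If the fact is shielded, then $g$ is true.
\item If the fact is open, then $g$ has its one-step value.
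\end{itemize}
The values in the last case are filled in at the very end, in order of decreasing head. The reduction does not compute them.

\emph{Rule B.}
For $j=i+1,\dots,n$ in turn, we define the auxiliary elements of $D_j$, and the values on them of the items of level $j$. For $\Gamma\in\M_j$, define a set $P_\Gamma$ of assignments to $\free([j,\Gamma])$ by
\[
P_\Gamma=
\begin{cases}
\{s: s\text{ is $j$-shielded and }I[j,\Delta](s)=1\text{ for all }\Delta\subseteq\Gamma\}&\text{if }Q_j=\exists,\\
\{s: I[j,\Delta](s)=0\text{ for all }\Delta\subseteq\Gamma\}&\text{if }Q_j=\forall.
\end{cases}
\]
This refers only to items of level less than $j$, and never to the value of an open fact. Write $P_\Gamma$ as a union of boxes, and add an element $(\Gamma,\beta)$ to $D_j$ for each of these boxes $\beta$.

Let $h\in L_j$, and let $s$ be an assignment to $\free(h)\setminus\{x_j\}$. The element $(\Gamma,\beta)$ \emph{selects} $(h,s)$ if $h\in\Gamma$ and $s$ extends to a member of $\beta$. The dummy selects nothing. For auxiliary $e\in D_j$, put
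\[
I(h)(s,e)=1\iff
\begin{cases}
e\text{ selects }(h,s)&\text{if }Q_j=\exists,\\
s\text{ is $(j+1)$-shielded and $e$ does not select }(h,s)&\text{if }Q_j=\forall.
\end{cases}
\]

We record three consequences of the rules.
\begin{enumerate}
\item[(a)] If $I(g)(s)=1$ and $s$ matches no fact of $g$, then $s$ is $\hd(g)$-shielded.
\item[(b)] Let $s$ be an assignment to $\free([j,\Gamma])$. If one auxiliary element selects $(h,s)$ for all $h\in\Gamma$, then $s\in P_\Gamma$.
\item[(c)] Let $Q_j=\exists$, and let $s$ be an assignment to $\free([j,\Gamma])$. Suppose that $s$ and a node element $(o,a)\in D_j$ make all of $\Gamma$ true, where $o=([j,\Gamma_o],t_o)$. Then $\Gamma\subseteq\Gamma_o$, and the pattern of $s$ is $t_o\res\free([j,\Gamma])$. Moreover, $s$ restricts to a match of a fact of $[j,\Delta]$ for each $\Delta\subseteq\Gamma$.
\end{enumerate}
In (a), the value comes from Rule B. So $s$ is $(\lev(g)+1)$-shielded, and $\lev(g)+1\le\hd(g)$. In (b), the element is some $(\Gamma',\beta)$ with $\Gamma\subseteq\Gamma'$. Because $\beta$ is a box, the whole of $s$ extends to a member of $\beta\subseteq P_{\Gamma'}$, and this gives $s\in P_\Gamma$. In (c), Rule A shows that each $h\in\Gamma$ is matched to a fact created by $o$. This gives the first assertion, and the second follows by Lemma~\ref{lemma:closure}.

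\emph{The steps $j>i$ are valid.}
We verify~\eqref{eq:coherent} for $\Gamma\in\M_j$ and an assignment $s$ to $\free([j,\Gamma])$.

Let $Q_j=\forall$. If the left side is false, then $s$ lies in one of the boxes $\beta$ of $P_\Gamma$. The element $(\Gamma,\beta)$ makes all of $\Gamma$ false, so the right side is false. Suppose instead that $I[j,\Delta](s)=1$ for some $\Delta\subseteq\Gamma$, and let $s'=s\res\free([j,\Delta])$. Then $s'$ is $(j+1)$-shielded, either by (a) or because it matches a universal fact of head $j$. An element that made all of $\Delta$ false would therefore select $(h,s')$ for all $h\in\Delta$. By (b) we would have $s'\in P_\Delta$, a contradiction. So the right side is true.

Let $Q_j=\exists$, and suppose that the left side is true. If $s$ is $j$-shielded, then $s\in P_\Gamma$, and some $(\Gamma,\beta)$ witnesses the right side. If not, then by (a) the assignment $s$ matches a fact of $[j,\Gamma]$. This fact is open, so its one-step value is $1$. Conversely, suppose that $e$ witnesses the right side. If $e$ is auxiliary, the left side is true by (b). If $e$ is a node element, then by (c) each $[j,\Delta]$ with $\Delta\subseteq\Gamma$ is matched to a fact. That fact is either shielded, or open and witnessed by $e$. In both cases it is true.

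\emph{Truth corresponds to solvability.}
Interpret a positively occurring atom $\alpha$ by the assignments on which all $I(\alpha_p)$ are $1$. Interpret a negated atom $\alpha$ by the assignments on which all $I(\neg\alpha_p)$ are $0$. Then $\mu$ is equivalent to $f_n[I]$, so $\phi$ is equivalent to $Q_1x_1\cdots Q_ix_i\,f_i[I]$. The universal variables among $x_1,\dots,x_i$ have one value each. By Rule A, the arguments of $f_i$ outside the minterm $M$ are always false. Thus $\phi$ is true exactly when some choice of values for the roots makes all initial facts true.

Given a solution, give each node its value in the solution. All leaves are true by Rule A. The open facts are true by induction on decreasing head, since each is witnessed by the element of a maximal open fact above it in the order $\sqsubseteq$. So $\phi$ is true.

Conversely, suppose that values for the roots make the initial facts true. We choose values for the other nodes in their order of creation, keeping all facts true. Let $o$ be a maximal open fact. It is true, so its one-step value has a witness. The witness is not auxiliary, by (b), since $o$ is not shielded. So it is a node element $(o',a)$, and (c) gives $o\sqsubseteq o'$. By maximality $o'=o$, and we give $o$ the value $a$. In the end all leaves are true, so the chosen values form a solution.

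\emph{Size.}
We show by induction on $j$ that the sets $P_\Gamma$ are simple, so that $D_j$ has a tiny number of auxiliary elements. There are at most $F$ patterns, so any set defined by a condition on the pattern is simple.

Consider an item whose level has already been treated. Among the assignments governed by Rule B, both those with value $1$ and those with value $0$ form simple sets. Indeed, for each auxiliary element they are described by the pattern and by one box or its complement. Among the assignments governed by Rule A, a universal item or negative literal is false on a simple set, since it is false only because of the pattern or of a violated link. On the $j$-shielded assignments governed by Rule A, the value of an existential item of head $j$ depends only on the pattern. Hence $P_\Gamma$ is an intersection of at most $F$ simple sets. This completes the induction, and shows that $|D_j|\le F\nu^4$.

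It follows also that the interpretation of a negated atom is simple. Its own variables are universal and have tiny domains. So its boxes split into a tiny number of boxes in which each own variable has a single value.

Finally, let $s$ satisfy a positively occurring atom $\alpha$ with variables $v_1,\dots,v_r$. Let $v_p$ be the last variable to which $s$ gives a node element, with $p=0$ if there is none. The prefix $\alpha_p$ is true by Rule A. Thus $s$ is determined on $v_1,\dots,v_p$ by a fact and an entry of its table, which leaves at most $F\nu^4$ possibilities. The remaining values of $s$ are auxiliary, and have a tiny number of possibilities. We can therefore list the interpretation of $\alpha$ by testing at most $F\nu^5$ candidates.
\end{proof}

\subsection{One universe, and lists}

The first part of the next lemma adapts the removal of sorts in~\cite{Chen17}, in a way that keeps own variables single-valued. The second part is the only place where the guard number is used.

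\begin{lemma}\label{lemma:lists}
A sorted boxed structure for $\phi$ can be converted in polynomial time to a boxed structure on which $\phi$ has the same truth value. If $\phi$ has guard number at most $\gamma$, a boxed structure of size $N$ can in turn be converted to a structure given by lists, with the same truth value, in time $FN^{\gamma+O(1)}$.
\end{lemma}

\begin{proof}
Take a universe $B$ of size $\max_j|D_j|$. Choose surjections $\pi_j:B\to D_j$, with right inverses $\iota_j$. Let an assignment satisfy an atom if its image under the $\pi_j$ satisfies that atom, and each own variable $x_j$ has a value in $\iota_j(D_j)$. Each box becomes a box of the required kind.

Suppose that the existential player wins the evaluation game on the sorted structure. On $B$, she reads her opponent's moves through the $\pi_j$ and plays her answers through the $\iota_j$. Every literal that is true in the sorted play is then true in the new play, so she wins. The argument for the universal player is dual.

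For the second part, compute all lists $O(\ell)$ in the given boxed structure, and keep them fixed. Call an assignment to the variables of a negative literal $\ell$ \emph{relevant} if, for some minterm $M\ni\ell$ of $\mu$, it agrees with all positive literals in $M$. For positive literals use the dual definition. Delete the irrelevant assignments from the interpretations of the atoms, one atom at a time.

This never changes the value of $\mu$ under a full assignment $s$. Suppose that a deletion makes a negative literal $\ell$ true and thereby makes $\mu$ true. Afterwards some minterm containing $\ell$ is entirely true. Its positive literals were also true before any deletions, so the deleted restriction of $s$ was relevant. This is a contradiction, and the other case is dual.

The own part of a surviving assignment lies in $O(\ell)$, which has at most $N$ members. For each minterm or maxterm, Theorem~\ref{thm:gm} lists at most $N^\gamma$ possibilities for the adverse part. We test these candidates against the boxes.
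\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hardness}]
Suppose first that the frames of the sentences in $\Phi$ have unbounded submodular width. Let $U$ consist of the pairs $(k,\phi)$ such that $\phi$ is symbol-loose and has a frame satisfying the hypothesis of Lemma~\ref{lemma:linked}. For the claim about $\mc$, require also that the guard number of $\phi$ be at most a fixed integer bound for $\Phi$. The set $U$ is computably enumerable. By Theorem~\ref{thm:embedding}, every $k$ has a partner in $\Phi$.

Lemmas~\ref{lemma:linked}, \ref{lemma:realize} and~\ref{lemma:lists} give the map of a slice reduction from $\case{\clique}$. The exponent of its running time does not depend on $(k,\phi)$. In the trivial cases that we set aside, the answer is known. There we output a one-element structure on which all literals are true, or all are false, as appropriate.

Otherwise, the frames of the dual sentences have unbounded submodular width. Duality preserves the guard number and the notion of a boxed structure. The construction then gives a structure that satisfies $\neg\phi$ exactly when the graph has a $k$-clique. This is a slice reduction from $\case{\coclique}$.
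\end{proof}

\appendix
\section{Discussion: The Scope of the Classification}\label{sect:discussion}

{\bf Earlier classifications.}
A graph-like set of bounded arity is replacement closed and has bounded guard number. So Theorem~\ref{thm:main} applies to every set treated by the main theorem of~\cite{Chen17}. Unless $\wone\subseteq\nufpt$, thickness and submodular thickness are therefore bounded on the same such sets.

For a symbol-loose conjunctive query, each $f_j$ has one minterm. Apart from unused variables, each frame is the hypergraph of the query with some subsets of its edges added. The frames of the dual have no vertices. On these queries our criterion is thus that of Marx and Lanzinger.

\medskip
{\bf The two relaxations.}
The sentences of Example~\ref{ex:star} have guard number $1$ and unbounded arity. They have unbounded thickness, since the thickness of an atom is its number of variables. Yet they are easily evaluated by running through $R$. So thickness itself is not the right criterion for the sets that we consider.

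Syntactic closure can destroy tractability even at arity $2$. The sentences
\[ \exists x_1\cdots\exists x_k\bigvee_{a<b}\bigl(E_{ab}(x_a,x_b)\wedge U_{ab}(x_a)\bigr) \]
are easy to evaluate. Distribute the matrix into conjunctive normal form, and give every atom its own symbol. For each pair $a<b$, there is a clause whose only binary atom is a copy of $E_{ab}$. Make the unary atoms of these clauses false, and make all other clauses true. What remains is the clique query. Hence every graph-like set that contains these sentences is hard, whereas Theorem~\ref{thm:main} applies to the sentences as they stand.

\medskip
{\bf Unbounded guard number.}
Let $\kappa_k=\exists x_1\cdots\exists x_k\bigwedge_{a<b}E_{ab}(x_a,x_b)$. Let $\varepsilon(k)$ be the infimum of the numbers $c$ such that $\kappa_k$ can be evaluated in time $O(\nu^c)$ on universes of size $\nu$. For $k,r\ge2$, put
\[ \psi_{k,r}=\kappa_k\wedge\forall y_1\cdots\forall y_r\,R(y_1,\dots,y_r). \]
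This sentence is symbol-loose and has guard number $r$.

\begin{prop}\label{prop:barrier}
Let $\Phi$ be a non-empty set of sentences of the form $\psi_{k,r}$. Then $\param{\mc[\Phi]}$ is in $\nufpt$ if and only if $\varepsilon(k)/r$ is bounded over the members of $\Phi$.
\end{prop}

\begin{proof}
Given a structure of size $N$, reject unless $R$ has all $\nu^r$ tuples. If it does, then $\nu\le N^{1/r}$, and $\kappa_k$ can be evaluated in time $O(N^{(\varepsilon(k)+1)/r})$. Conversely, suppose that each member of $\Phi$ can be evaluated in time $O(N^c)$, with $c\ge1$. Adding the full relation $R$ to an instance of $\kappa_k$ gives a structure of size $O(\nu^r\log\nu)$. Hence $\varepsilon(k)\le cr$.
\end{proof}

A criterion for all sets under the list representation would therefore say exactly which functions $r(k)$ satisfy $\varepsilon(k)=O(r(k))$. For sets of unbounded guard number with this representation, we have proved only that bounded submodular thickness is sufficient for tractability.

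\end{document}
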